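# High-dimensional Linear Bandits with Many Knapsacks in Nearly Linear Memory and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse linear contextual bandits with knapsacks (CBwK), regret can be logarithmic in both the number of features $d$ and the number of resources $m$. The efficient algorithms that achieve this estimate an $m\times d$ consumption matrix for each of the $K$ arms, although a round supplies only $m+d+1$ numbers. We show that these matrices need not be learned. Our policy uses $O(Kd\log T+m)$ memory and time per round. For sparsity $s_0$ and budgets proportional to $T$, its regret is $\widetilde O(K^{1/3}s_0^{2/3}T^{2/3})$. For fixed $K$, this improves to $\widetilde O(s_0\sqrt T)$ under either a diverse covariate condition or a margin condition. In contrast, estimating even one consumption matrix at the usual statistical rate requires $\widetilde\Omega(\min\{md,(m+d)T\})$ bits, the size of the matrix or of the whole history. We also show that memory nearly linear in $m+d$ is necessary for regret that is polylogarithmic in $m$ and $d$.

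## 1 Introduction

Bandits with knapsacks (Badanidiyuru et al., 2013) model a decision maker who learns the value of her actions while spending limited resources. In advertising and recommendation, both sides of this problem are large. A user is described by many features, and an action can draw on many budgets. Ma, Xia and Jiang (2023), henceforth MXJ, showed that sparsity removes the statistical cost of both dimensions: their primal–dual regret bounds are logarithmic in $d$ and $m$.

The computational cost remains. Their estimator, Online HT, is designed to avoid storing the history, but it solves one regression for every resource. Even if each regression used only $O(d)$ memory, the total would be of order $md$. With a million features and a million resources, that is $10^{12}$ numbers per arm.

We ask whether good allocation requires this product. It appears to. Any resource may turn out to bind, any feature may drive its consumption, and finding out which takes $md$ correlations. We prove that this obstacle is real for estimation, and that allocation can avoid it.

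### 1.1 Main Results and Contributions

First, we construct a sparse estimator that is almost unbiased, has second moment $\widetilde O(s_0)$, and uses $\widetilde O(s_0)$ samples per arm on average (Theorem 1). It runs hard thresholding for a random length of time and reweights the last increment.

Second, we give a policy that applies this estimator to resources sampled according to their current prices. At most $O(\log T)$ resources are being regressed at any time. Up to logarithmic factors, the policy matches the three primal–dual rates of MXJ (Theorems 2–4). The table assumes budgets proportional to $T$ and suppresses design and margin constants.

| | MXJ | This paper |
|---|---|---|
| Numbers stored | $\Theta(Kd(d+m))$ | $O(Kd\log T+m)$ |
| Time per round | $\Omega(d(d+m))$ | $O(Kd\log T+m)$ |
| Regret, general | $\widetilde O(K^{1/3}s_0^{2/3}T^{2/3})$ | same |
| Regret, diverse covariates | $\widetilde O(s_0\sqrt T)$ | same |
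| Regret, margin | $\widetilde O(s_0\sqrt{KT})$ | same |

For fixed $K$, our time per round is within a logarithmic factor of the time needed to read the round's data.

Third, we prove that no better estimator of the consumption matrix could give this result. Estimating the matrix to accuracy $\widetilde O(T^{-1/2})$ takes $\widetilde\Omega(\min\{md,(m+d)T\})$ bits. With the memory of our policy and $m,d\ge\sqrt T$, every estimator has worst-case error $\widetilde\Omega(T^{-1/4})$ (Theorem 5). Our regret per round is polynomially smaller than this.

Finally, every policy with $B$ bits has worst-case regret of order at least $\min\{T,\sqrt{T(m+d)/B}\}$, up to an additive constant (Theorem 6).

### 1.2 Related Literature

The closest work is MXJ. Wang et al. (2026) extend its $T^{2/3}$ and $\sqrt T$ rates to corrupted feedback, fitting one Lasso per arm and resource. The linear method of Agrawal and Devanur (2016) and the regression-based methods of Han et al. (2023) and Slivkins et al. (2023) also model every resource. Agrawal et al. (2016) obtain $\sqrt T$ regret against a finite policy class, but they store the history and need an optimization oracle for the class.

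A single sparse regression can be solved in $O(d)$ memory (Agarwal et al., 2012; Steinhardt et al., 2014). Hard thresholding with growing batches is analyzed by Murata and Suzuki (2018), building on Jain et al. (2014). Such methods remove the $d^2$ term in the table and leave the $md$ term.

Our policy combines several known ideas:

- The reduction of knapsack constraints to a game between two learners is due to Immorlica et al. (2022).
- Sampling a constraint from multiplicative weights comes from sublinear algorithms for matrix games (Grigoriadis and Khachiyan, 1995; Clarkson et al., 2012). There the sampled row can be read exactly.
- Exponential weights at each context, with linear scores, is used by Neu and Olkhovskaya (2020). Their estimator has variance of order $d$.
- Randomized multilevel debiasing is developed by Rhee and Glynn (2015). Asi et al. (2021) use it in optimization, and Blanchet et al. (2019) apply it to regularized regression.
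- Handling delays with several copies of a learner follows Joulani et al. (2013).
- Our margin analysis is a self-bounding argument in the style of Zimmert and Seldin (2021), Ito et al. (2022), and Kato and Ito (2024).

Our lower bounds use the hide-and-seek argument of Shamir (2014) and a Gaussian reduction like that of Braverman et al. (2016). Steinhardt and Duchi (2015) treat one sparse regression under a memory limit. Dagan and Shamir (2018) prove quadratic memory bounds for finding a correlated pair when the correlation is polynomially small in the dimension. Theorem 5 also covers the larger correlations that matter when $T$ is far below $m$ and $d$.

## 2 Notations

Let $[K]=\{1,\dots,K\}$ and $L=\log(2mdKT)$, with $T\ge2$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $L$. In the upper bounds, $C$ and $\lesssim$ hide factors that are polynomial in the design constants $\kappa$ and $1/\phi$ below. In the lower bounds, all constants are numerical.

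The operator $\mathcal H_s$ keeps the $s$ largest entries of a vector in absolute value. For $\Theta=(\theta_a)_{a\in[K]}$, write $|\Theta|=\max_a\|\theta_a\|_1$. The norm $\|W\|_{2,\max}$ is the largest Euclidean norm of a row. The history $\mathcal F_{t-1}$ contains everything that happens before context $x_t$ is drawn.

## 3 High-dimensional Contextual BwK

We use the model of MXJ with its scale parameters set to one. Contexts $x_t\in[-1,1]^d$ are independent with unknown law $F$. Pulling arm $a\in[K]$ gives reward and consumption
$$r_t=\langle\mu_a,x_t\rangle+\xi_t,\qquad b_t=W_ax_t+\omega_t\in\mathbb R^m .$$
Arm $0$ gives neither. Almost surely, $|\langle\mu_a,x\rangle|\le1$ and $\|W_ax\|_\infty\le1$. Given everything before the outcome, $\xi_t$ and each $\omega_{t,i}$ are centered and $1$-sub-Gaussian. We do not need consumption to be nonnegative.

Resource $i$ has capacity $C_i=T\rho_i$, with $\rho_i\in(0,1]$. Play ends after round $T$, or when some capacity is first exceeded. The reward of a round that exceeds a capacity is forfeited.

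For a decision rule $\pi(a|x)$, let $r(\pi)$ and $c(\pi)\in\mathbb R^m$ be its mean reward and consumption per round. Define
$$v^*=\max\{r(\pi):c(\pi)\le\rho\},\qquad V^{\rm UB}=Tv^*,$$
and let $\pi^*$ attain the maximum. Regret is $V^{\rm UB}$ minus the expected collected reward. This dominates regret against the hindsight optimum (MXJ, Lemma 1). As in MXJ, the policy is given a number $Z\ge\max\{1,V^{\rm UB}/\min_iC_i\}$. The choice $Z=T/\min_iC_i$ is always valid.

### 3.1 Sparsity and design

Each $\mu_a$ and each row of each $W_a$ has at most $s_0$ nonzero entries. Fix known constants $\phi\in(0,1]$ and $\kappa\ge1$, and put $s=\lceil10\kappa^2s_0\rceil$. Call a symmetric matrix $A$ *well conditioned* if
$$\phi\le v^\top Av\le\kappa\phi\quad\text{for every unit vector }v\text{ with at most }3s\text{ nonzero entries.}$$

**Assumption 1.** The matrix $\Sigma=\mathbb E xx^\top$ is well conditioned.

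The sparse eigenvalue condition of MXJ, which is imposed at level $72\kappa^4s_0$, implies this assumption.

## 4 Debiased Online Sparse Estimation

Consider a stream in which pulling arm $a\in[K]$ yields a response $y_t$ with mean $\langle\theta^*_a,x_t\rangle$ and $1$-sub-Gaussian noise. Each $\theta_a^*$ is $2s_0$-sparse and satisfies $|\langle\theta_a^*,x\rangle|\le1$ almost surely.

Before its outcome is seen, a round may be marked as *retained*. Let $w_{t,a}$ indicate that round $t$ is retained and pulls arm $a$. The stream has *coverage* $p\in(0,1]$ if, for all $t$ and $a\in[K]$,
$$\mathbb P(w_{t,a}=1\mid\mathcal F_{t-1})\le p\quad\text{and}\quad p^{-1}\mathbb E[w_{t,a}x_tx_t^\top\mid\mathcal F_{t-1}]\ \text{ is well conditioned.}$$
Apart from this, the arms may depend on the past in any way.

For a sufficiently large $C_0=C_0(\kappa,\phi)$, set
$$N=\lceil C_0sL/p\rceil,\qquad h=\lceil4\kappa\rceil N,\qquad \bar J=\lceil\log_2T\rceil,\qquad G^2=12s\bar J/\phi .$$

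> **Algorithm 1 (Debiased Online HT).** Set $\Theta^0=0$. For $\ell=1,2,\dots$:
>
> 1. Starting from $\Theta^{\ell-1}$, perform $\lceil4\kappa\rceil$ steps. Each step reads the next $n=2^\ell N$ rounds and then sets, for every $a\in[K]$,
> $$\theta_a\leftarrow\mathcal H_s\Big(\theta_a+\frac1{\kappa\phi\,pn}\sum_tw_{t,a}\big(y_t-\langle\theta_a,x_t\rangle\big)x_t\Big).$$
> Call the result $\Theta^\ell$.
> 2. Toss a fresh fair coin. If it shows heads or $\ell=\bar J$, set $J=\ell$ and return
> $$\widehat\Theta=(\Theta^\ell-\Theta^{\ell-1})/\mathbb P(J=\ell).$$

Here $\mathbb P(J=\ell)=2^{-\ell}$ for $\ell<\bar J$, and $\mathbb P(J=\bar J)=2^{1-\bar J}$. The algorithm stores $O(Kd)$ numbers.

**Theorem 1.** *Suppose Assumption 1 holds and the stream has coverage $p$. Conditionally on the history at its start, Algorithm 1 satisfies*
$$|\mathbb E\widehat\Theta-\Theta^*|\le G/\sqrt T,\qquad \mathbb E|\widehat\Theta|^2\le G^2 .$$
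*It reads $(2^{J+1}-2)h$ rounds, which is $2\bar Jh$ in expectation.*

**Remark 1.** We need both properties. The usual unbiased estimator $\Sigma^{-1}xy$ has squared norm of order $d$. An ordinary sparse estimator based on $n$ samples avoids this factor, but its bias can be of order $n^{-1/2}$. Algorithm 1 has the bias of a run with about $T$ samples and the average cost of a run with $\widetilde O(s_0)$ samples.

## 5 Online Allocation without the Consumption Matrix

### 5.1 The dual problem

Define $\mathcal L(\pi,\lambda)=r(\pi)+\langle\lambda,\rho-c(\pi)\rangle$. The null arm is strictly feasible, so strong duality gives $\lambda^*\ge0$ with $\max_\pi\mathcal L(\pi,\lambda^*)=v^*$. Evaluating at the null arm shows that $\langle\lambda^*,\rho\rangle\le v^*$, and hence $\|\lambda^*\|_1\le Z$. Since $\pi^*$ is feasible,
$$\mathcal L(\pi^*,\lambda)\ge v^*\quad\text{for every }\lambda\ge0. \tag{1}$$

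Add a dummy resource $0$ that has zero capacity and is never consumed. We set prices by Hedge:
$$q_t(i)\propto\exp\Big(T^{-1/2}\sum_{u<t}(b_{u,i}-\rho_i)\Big)\quad(0\le i\le m),\qquad \lambda_{t,i}=2Zq_t(i)\quad(i\in[m]). \tag{2}$$

### 5.2 Sampling resources

Let $W_{a,i}$ be row $i$ of $W_a$, and define
$$\Theta^{(i)}=\Big(\frac{\mu_a-2ZW_{a,i}}{3Z}\Big)_{a\in[K]} .$$
The Lagrangian coefficient $\mu_a-W_a^\top\lambda_t$ can be dense. However, it is $3Z$ times the average of the sparse vectors $\theta_a^{(i)}$ under $i\sim q_t$. We can therefore estimate it by sampling one resource and calling Algorithm 1.

Such an estimate is too noisy to act on greedily. We add the estimates together and apply exponential weights to their sum, which tolerates noise as long as the bias is small.

A call to Algorithm 1 is occasionally very long, and a decision rule held fixed for that long could exhaust a resource. We therefore keep $R=12\bar J$ copies of the learner. While one copy waits, the others act and supply its data.

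> **Algorithm 2 (Primal–Dual CBwK with Sampled Resources).** The inputs are $Z$ and $\epsilon\in[0,1/K]$. Put $p=\epsilon$ if $\epsilon>0$, and $p=1$ otherwise. Each of the $R$ copies holds vectors $U=(u_a)_{a\in[K]}=0$ and a counter $j=1$, and starts idle. For each block $k=1,2,\dots$ of $h$ rounds:
>
> 1. Take an idle copy. If there is none, halt and play arm $0$ from then on. With $u_0=0$, define
> $$\pi_k(a|x)\propto\exp\Big(\frac{\langle u_a,x\rangle}{2G\sqrt j}\Big),\qquad a=0,\dots,K.$$
> 2. In each round, with probability $K\epsilon$ pull a uniform arm in $[K]$ and retain the round. Otherwise draw the arm from $\pi_k(\cdot|x_t)$. If $\epsilon=0$, retain every round. Update (2) and pass the round to all running calls.
> 3. At the end of the block, draw $I_k$ from the average of $q_t$ over the block. Start Algorithm 1 on the subsequent rounds with response $(r_t-2Zb_{t,I_k})/(3Z)$. The copy is now busy.
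>
> When a copy's call returns $\widehat\Theta$, add it to $U$ if $|\widehat\Theta|\le G\sqrt j$. In either case, increase $j$ by one and mark the copy idle.

## 6 Regret of the Primal–Dual Policy

### 6.1 Regret analysis

**Theorem 2.** *Algorithm 2 stores $O(Kd\log T+m)$ numbers and performs $O(Kd\log T+m)$ operations in every round. Under Assumption 1, for $\epsilon>0$,*
$$\operatorname{Regret}\lesssim Z\sqrt T\log(2m)+ZK\epsilon T+Zs_0L^3\sqrt{T/\epsilon}.$$
*The choice $\epsilon=\min\{(s_0^2/(K^2T))^{1/3},1/K\}$ gives regret $\widetilde O(ZK^{1/3}s_0^{2/3}T^{2/3})$.*

The three terms come from prices, exploration and primal learning. All our regret bounds remain valid when each stored number has $O(L^2)$ bits (Section A.3).

### 6.2 Improved regret with diverse covariates

MXJ assume that the decision rules played by their algorithm cover the feature space for every arm. The corresponding condition for our rules is the following.

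**Assumption 2.** With probability at least $1-T^{-1/2}$, every rule $\pi_k$ played by Algorithm 2 makes $\mathbb E_x[\pi_k(a|x)xx^\top]$ well conditioned for all $a\in[K]$.

Only the lower eigenvalue bound is additional. For $K=1$ we have $\pi_k(1|x)\ge\frac12\mathbf 1\{\langle u_1,x\rangle\ge0\}$. It then suffices that $\mathbb E[xx^\top\mathbf 1\{\langle v,x\rangle\ge0\}]\succeq2\phi I$ for all $v$. This is the condition of Bastani et al. (2021), which MXJ also use as their example. It forces any nonzero mean consumption to take both signs, which our model allows.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 with $\epsilon=0$ satisfies* $\operatorname{Regret}\lesssim Zs_0L^3\sqrt T$.

### 6.3 Improved regret with a margin condition

Let $\Delta(x)$ be the difference between the largest and second largest of the scores $\langle\mu_a-W_a^\top\lambda^*,x\rangle$, $a=0,\dots,K$. The next assumption is the static dual margin condition of MXJ.

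**Assumption 3.** For some $M\ge1$ and all $\delta>0$, $\mathbb P(\Delta(x)\le\delta)\le M\delta$.

**Theorem 4.** *Under Assumptions 1 and 3, for $\epsilon>0$,*
$$\operatorname{Regret}\lesssim Z\sqrt T\log(2m)+ZK\epsilon T+MZ^2s_0^2L^6/\epsilon .$$
*The choice $\epsilon=\min\{s_0\sqrt{MZ/(KT)},1/K\}$ gives regret $\widetilde O(Z^{3/2}s_0\sqrt{MKT})$. If instead $\epsilon=0$ and Assumption 2 also holds, then*
$$\operatorname{Regret}\lesssim Z\sqrt T\log(2m)+MZ^2s_0^2L^6 .$$

In the last bound, the features enter only through a polylogarithmic additive term.

## 7 Memory Lower Bounds

A *$B$-bit policy* keeps a state in $\{0,1\}^B$ between rounds, where $B\ge1$. Any record of remaining capacity is part of this state. The policy knows the round number, and within a round it may use unlimited computation and fresh randomness. A final estimate is computed from the final state.

**Theorem 5.** *There is a constant $c>0$ with the following property. Let $m\ge2$, $d\ge3$ and $0<\alpha\le c/L$. Suppose a $B$-bit policy outputs $\widehat W$ with*
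$$\mathbb P\big(\|\widehat W-W_1\|_{2,\max}<\alpha/2\big)\ge2/3$$
*on every instance with $K=1$, $s_0=2$, $\Sigma=I$ and outcomes in $\{0,1\}$. Then*
$$B\ge\frac{c\,\min\{md,\ (m+d)\alpha^{-2}\}}{(1+T\alpha^2)L^4}.$$

With uniform sampling, MXJ estimate $W_1$ to accuracy $\alpha=\widetilde O(T^{-1/2})$. At this accuracy, Theorem 5 requires $\widetilde\Omega(\min\{md,(m+d)T\})$ bits. This is tight up to logarithms, since one can either run $m$ streaming regressions or store the history.

Now take $B=\widetilde O(m+d)$ and $m,d\ge\sqrt T$. The theorem forces $\alpha=\widetilde\Omega(T^{-1/4})$, even if all rounds are spent on estimation. A regret bound that charges the estimation error in every round, such as Theorem 2 of MXJ, therefore cannot go below order $T^{3/4}$ with this memory. Algorithm 2 attains $T^{2/3}$ and $T^{1/2}$.

**Theorem 6.** *Let $d\ge4$. For every $B$-bit policy there is an instance with $K\le2$, $s_0=1$, $\Sigma=I$ and capacities at least $T/2$ on which*
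$$\operatorname{Regret}\ge\frac1{64}\min\Big\{T,\sqrt{T\max\{m,d\}/B}\Big\}-2 .$$

Suppose a family of policies has regret $T^{1-\Omega(1)}\operatorname{polylog}(md)$ at all horizons. Applying Theorem 6 at a polylogarithmic horizon shows that it needs $\widetilde\Omega(m+d)$ bits. The instances that give the dependence on $d$ also satisfy Assumption 2. For the rate of Theorem 3, $\widetilde\Omega(d)$ bits are therefore needed at every horizon above a polylogarithmic one.

## 8 Discussion

Our results cover the three guarantees of MXJ that are logarithmic in both $m$ and $d$. They do not cover the logarithmic regret of the resolving algorithm, whose bound is polynomial in $m$. We also do not claim that $T^{2/3}$ is minimax optimal for fixed $K$.

The savings cost additional logarithmic factors, and we have not optimized the design constants. The dependence on $Z$ differs when budgets are scarce. It is better than that of MXJ in the general case ($Z$ against $Z^{4/3}$) and worse under the margin condition ($Z^{3/2}$ against $Z$). Under diversity, $Z$ also multiplies our learning term.

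# Supplement

## A Proofs of Main Results

### A.1 Proof of Theorem 1

Each coin is independent of everything before it. Hence the law of $(\Theta^0,\dots,\Theta^\ell)$ given $J=\ell$ is its law in the experiment where all coins of this call show tails. This remains true if the stream reacts to the call having stopped. Write $\mathbb E'$ for expectation in that experiment.

**One step.** Fix an arm and drop its index. Let $e$ and $e'$ be the errors before and after a step that reads $n=2^\ell N$ rounds. Let $v$ be the vector before thresholding. Then
$$v-\theta^*=\Big(I-\frac{\bar\Sigma}{\kappa\phi}\Big)e+\frac{\zeta}{\kappa\phi},$$
where
$$\bar\Sigma=\frac1{pn}\sum_t\mathbb E'[w_tx_tx_t^\top|\mathcal F_{t-1}],\qquad \zeta=\frac1{pn}\sum_t\big(g_t-\mathbb E'[g_t|\mathcal F_{t-1}]\big),$$
and $g_t=w_t(y_t-\langle\theta^*+e,x_t\rangle)x_t$. The matrix $\bar\Sigma$ is well conditioned.

Let $S$ be the set kept by $\mathcal H_s$, and let $S^*$ be the support of $\theta^*$. Entries of $v$ on $S^*\setminus S$ are no larger in magnitude than those on $S\setminus S^*$, where $v=v-\theta^*$. Therefore
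$$\|v_{S^*\setminus S}\|_2^2\le\frac{2s_0}{s-2s_0}\|(v-\theta^*)_{S\setminus S^*}\|_2^2\le\frac1{4\kappa^2}\|(v-\theta^*)_{S\cup S^*}\|_2^2 .$$
We have $e'=(v-\theta^*)_{S\cup S^*}-v_{S^*\setminus S}$, and $S\cup S^*\cup\operatorname{supp}(e)$ has at most $3s$ elements. It follows that
$$\|e'\|_2\le\Big(1+\frac1{2\kappa}\Big)\Big[\Big(1-\frac1\kappa\Big)\|e\|_2+\frac{\sqrt{2s}}{\kappa\phi}\|\zeta\|_\infty\Big]\le\Big(1-\frac1{2\kappa}\Big)\|e\|_2+C\sqrt s\,\|\zeta\|_\infty. \tag{3}$$

**The noise term.** We use Bernstein's inequality in the following form. If martingale differences satisfy $\mathbb E[|D_t|^k|\mathcal F_{t-1}]\le k!\,Vb^{k-2}/2$ for all integers $k\ge2$, then
$$\mathbb P\Big(\Big|\sum_{t\le n}D_t\Big|>\sqrt{2nVu}+bu\Big)\le2e^{-u}.$$
This is Theorem 2.10 of Boucheron et al. (2013), with its moment generating function bound applied conditionally.

Condition on the start of the step, and put $\bar e=\max_a\|e_a\|_2$. Coverage gives $\mathbb E'[w_t|\mathcal F_{t-1}]\le p$ and $\mathbb E'[w_t\langle e,x_t\rangle^2|\mathcal F_{t-1}]\le p\kappa\phi\bar e^2$. Also $|\langle e,x_t\rangle|\le\sqrt{2s}\,\bar e$. Each centered coordinate of $g_t$ thus meets the moment condition with $V\lesssim p(1+\bar e)^2$ and $b\lesssim\sqrt s(1+\bar e)$.

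Take a union bound over the $Kd$ coordinates and integrate the tail. Since $pn\ge sL$, the conditional $L^2$ norm of $\max_a\|\zeta_a\|_\infty$ is at most
$$C(1+\bar e)\Big(\sqrt{\frac L{pn}}+\frac{\sqrt s\,L}{pn}\Big)\le 2C(1+\bar e)\sqrt{\frac L{pn}}. \tag{4}$$

**One level.** Let $E=(\mathbb E'\bar e^2)^{1/2}$, and let $E^+$ be the same quantity after the step. We have $pn\ge C_02^\ell sL$. For $C_0$ large enough, (3), (4) and Minkowski's inequality give
$$E^+\le\Big(1-\frac1{2\kappa}\Big)E+\frac{2^{-\ell/2}}{8\kappa}(1+E)\le\Big(1-\frac3{8\kappa}\Big)E+\frac{2^{-\ell/2}}{8\kappa}.$$
The value $E_\ell$ at the end of level $\ell$ therefore satisfies $E_\ell\le e^{-3/2}E_{\ell-1}+2^{-\ell/2}/3$. Assumption 1 gives $\phi\|\theta^*_a\|_2^2\le\mathbb E\langle\theta_a^*,x\rangle^2\le1$, so $E_0\le\phi^{-1/2}$. Since $\sqrt2e^{-3/2}+1/3<1$, induction yields $E_\ell\le\phi^{-1/2}2^{-\ell/2}$.

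**Debiasing.** The expectation telescopes to $\mathbb E\widehat\Theta=\mathbb E'\Theta^{\bar J}$. Thus
$$|\mathbb E\widehat\Theta-\Theta^*|\le\sqrt{2s}\,E_{\bar J}\le G/\sqrt T .$$
For the second moment,
$$\mathbb E|\widehat\Theta|^2\le\sum_{\ell\le\bar J}2^\ell\cdot2s\,(E_\ell+E_{\ell-1})^2\le2(1+\sqrt2)^2s\bar J/\phi\le G^2 .$$
Level $\ell$ reads $2^\ell h$ rounds, and $\mathbb E2^{J+1}=2\bar J+2$. This gives the stated duration. ∎

### A.2 A local bound for exponential weights

**Lemma 1.** *Let $z_1,z_2,\ldots\in\mathbb R^{K+1}$ satisfy $\|z_j\|_\infty\le G\sqrt j$. Put $\eta_j=1/(2G\sqrt j)$ and $p_j\propto\exp(\eta_j\sum_{i<j}z_i)$. For every arm $a$ and every $n$,*
$$\sum_{j\le n}\big(z_j(a)-\langle p_j,z_j\rangle\big)\le\sum_{j\le n}\frac2{\sqrt j}\Big[\Big(\frac{\|z_j\|_\infty^2}G+G\log(eKT)\Big)\big(1-p_j(a)\big)+\frac GT\Big].$$

*Proof.* Let $z_j'=z_j-z_j(a)\mathbf 1$ and $S_j=\sum_{i\le j}z_i'$. Write $H$ for Shannon entropy, and define
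$$\Phi_\eta(S)=\frac1\eta\log\sum_{a'}e^{\eta S(a')}=\max_q\Big\{\langle q,S\rangle+\frac{H(q)}\eta\Big\}.$$
Since $\eta_j\|z_j'\|_\infty\le1$ and $e^u\le1+u+u^2$ for $u\le1$,
$$\Phi_{\eta_j}(S_j)-\Phi_{\eta_j}(S_{j-1})\le\langle p_j,z_j'\rangle+4\eta_j\|z_j\|_\infty^2\big(1-p_j(a)\big).$$
The maximum defining $\Phi_{\eta_j}(S_{j-1})$ is attained at $p_j$. Hence
$$\Phi_{\eta_j}(S_{j-1})-\Phi_{\eta_{j-1}}(S_{j-1})\le(\eta_j^{-1}-\eta_{j-1}^{-1})H(p_j)\le\frac{2G}{\sqrt j}H(p_j),$$
with the conventions $\eta_0^{-1}=0$ and $\Phi_{\eta_0}(0)=0$. For $u=1-p_j(a)$,
$$H(p_j)\le u\log(eK/u)\le u\log(eKT)+1/T .$$
Sum over $j$ and use $\Phi_{\eta_n}(S_n)\ge S_n(a)=0$. ∎

### A.3 Proof of Theorems 2, 3 and 4

We treat all cases together in terms of $p$. If $h>T$, the claimed bounds are at least of order $T$ and hold trivially. So assume $h\le T$.

**Halting.** Draw the coins of all potential calls in advance. The call following block $i$ lasts $D_i=2^{J_i+1}-2$ blocks, and the $D_i$ are independent. At the start of block $k$, the number of busy copies is at most $\sum_{i<k}\mathbf 1\{D_i\ge k-i\}$. This is a sum of independent indicators with mean at most $\mathbb ED_1=2\bar J$. It reaches $R$ with probability at most $(2e\bar J/R)^R\le T^{-12}$. The algorithm therefore halts with probability at most $T^{-11}$.

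When $\epsilon=0$, we analyze the version that also halts just before playing a rule that violates the condition in Assumption 2. This changes the expected reward by $O(\sqrt T)$. In every case, the probability of halting is $O(T^{-1/2})$.

Let $\tau\le T$ be the last round played before play ends or halts. Let $\nu=\lceil\tau/h\rceil$ be the number of blocks started. Then $\{t\le\tau\}\in\mathcal F_{t-1}$, and $\{k\le\nu\}$ is known at the start of block $k$.

For the analysis, extend the run beyond $\tau$. Finish block $\nu$ and start its call. Then use the uniform rule $\pi_1$ in Step 2, starting no new calls, until all calls return. The extended stream has coverage $p$. For $\epsilon>0$ this follows from Assumption 1. For $\epsilon=0$ it follows from the halting rule, because $\pi_1$ is deterministic and so must satisfy the condition in Assumption 2. Theorem 1 therefore applies to the call of each block $k\le\nu$, with target $\Theta^{(I_k)}$.

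**Reduction to primal regret.** The standard Hedge bound gives, simultaneously for all $\lambda\ge0$ with $\|\lambda\|_1\le2Z$,
$$\sum_{t\le\tau}\langle\lambda-\lambda_t,b_t-\rho\rangle\le\mathcal D:=2Z\sqrt T\log(m+1)+\frac Z{\sqrt T}\sum_{t\le\tau}\|b_t-\rho\|_\infty^2. \tag{5}$$
The sub-Gaussian maximal inequality gives $\mathbb E\mathcal D\lesssim Z\sqrt T\log(2m)$. Writing $k(t)$ for the block of round $t$, define
$$Q=\mathbb E\mathcal D+6ZK\epsilon T,\qquad \mathcal P=\mathbb E\sum_{t\le\tau}\big[\mathcal L(\pi^*,\lambda_t)-\mathcal L(\pi_{k(t)},\lambda_t)\big].$$

Every Lagrangian score has absolute value at most $3Z$, so
$$\mathbb E[r_t+\langle\lambda_t,\rho-b_t\rangle\mid\mathcal F_{t-1}]\ge\mathcal L(\pi_{k(t)},\lambda_t)-6ZK\epsilon .$$
Summing up to $\tau$ and using (1),
$$\mathbb E\sum_{t\le\tau}r_t\ge v^*\mathbb E\tau-\mathcal P-6ZK\epsilon T+\mathbb E\sum_{t\le\tau}\langle\lambda_t,b_t-\rho\rangle .$$

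If capacity $i$ is exceeded at time $\tau$, use $\lambda=Ze_i$ in (5). For this choice,
$$\sum_{t\le\tau}\langle\lambda,b_t-\rho\rangle\ge Z\rho_i(T-\tau)\ge v^*(T-\tau).$$
Otherwise use $\lambda=0$, and note that $\tau=T$ unless the policy halted. The forfeited reward costs at most $\mathbb E\max_{t\le\tau}|r_t|\lesssim\sqrt T$. We conclude that
$$\operatorname{Regret}\le\mathcal P+Q+C\sqrt T. \tag{6}$$

**Bounding the primal regret.** Let $j_k$ be the counter of the copy used in block $k$. Let $\widetilde\Theta_k$ be what its call adds to $U$, which is zero if the output is discarded. For a fresh context $x\sim F$, define
$$f_k(\Theta)=\mathbb E_x\sum_{a\in[K]}\big(\pi^*(a|x)-\pi_k(a|x)\big)\langle\theta_a,x\rangle,\qquad P_k=\mathbb E_x\sum_{a=0}^K\pi^*(a|x)\big(1-\pi_k(a|x)\big).$$
The function $f_k$ is linear and satisfies $|f_k(\Theta)|\le2P_k|\Theta|$. The quantities $f_k$, $P_k$ and $j_k$ are known at the start of block $k$.

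The summand of $\mathcal P$ at time $t$ equals $3Z\sum_iq_t(i)f_{k(t)}(\Theta^{(i)})$ and has absolute value at most $6Z$. Completing the last block and using the law of $I_k$,
$$\mathcal P\le6Zh+3Zh\,\mathbb E\sum_{k\le\nu}f_k(\Theta^{(I_k)}). \tag{7}$$

Condition on the history when call $k$ starts. By Theorem 1, the second moment of $|\widetilde\Theta_k|$ is at most $G^2$. Its bias is at most
$$\frac G{\sqrt T}+\frac{G^2}{G\sqrt{j_k}}\le\frac{2G}{\sqrt{j_k}},$$
where the second term accounts for discarding large outputs. Replacing $\Theta^{(I_k)}$ by $\widetilde\Theta_k$ in the sum in (7) therefore changes its expectation by at most $4GA$, where
$$A=\mathbb E\sum_{k\le\nu}\frac{P_k}{\sqrt{j_k}} .$$

Now fix $x$ and one copy. Apply Lemma 1 to the blocks $k\le\nu$ of that copy, with gains $\langle\widetilde\theta_{k,a},x\rangle$ and gain $0$ for arm $0$. This is legitimate because a copy is used only after all its earlier calls have returned. Average over $a\sim\pi^*(\cdot|x)$ and $x\sim F$, and sum over the copies. This gives
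$$\sum_{k\le\nu}f_k(\widetilde\Theta_k)\le2G+\sum_{k\le\nu}\frac{2P_k}{\sqrt{j_k}}\Big(\frac{|\widetilde\Theta_k|^2}G+G\log(eKT)\Big).$$
Take expectations using the conditional second moment bound. Since $A\ge P_1\ge1/2$ and $G\ge1$, the additive terms can be absorbed. We obtain
$$\mathcal P\le\Gamma A,\qquad \Gamma=CZhGL, \tag{8}$$
where we take $C$ large enough that $\Gamma A\ge h$.

**Theorems 2 and 3.** There are $R$ copies and at most $2T/h$ blocks, and $P_k\le1$. Hence $A\le2\sqrt{2RT/h}$. Using $G^2\lesssim s_0L$, $R\lesssim L$ and $h\lesssim s_0L/p$,
$$\mathcal P\lesssim ZGL\sqrt{RhT}\lesssim Zs_0L^3\sqrt{T/p}.$$
Together with (6), this proves both regret bounds.

**Theorem 4.** By (1), $\pi^*$ maximizes $\mathcal L(\cdot,\lambda^*)$. Under Assumption 3 the best score is almost surely unique, so $\pi^*$ selects it. Let $\gamma_k=v^*-\mathcal L(\pi_k,\lambda^*)$. Splitting on the event $\{\Delta(x)\le\delta\}$ gives $P_k\le M\delta+\gamma_k/\delta$. Optimizing over $\delta$,
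$$P_k^2\le4M\gamma_k .$$

For a round $t$ in block $k$, (1) also gives
$$\gamma_k\le\mathcal L(\pi^*,\lambda_t)-\mathcal L(\pi_k,\lambda_t)+\langle\lambda^*-\lambda_t,c(\pi_k)-\rho\rangle .$$
We have $\|\mathbb E[b_t|\mathcal F_{t-1}]-c(\pi_k)\|_\infty\le2K\epsilon$ and $\|\lambda^*-\lambda_t\|_1\le3Z$. Sum over $t\le\tau$, apply (5) with $\lambda=\lambda^*$, and allow $h$ for the last block. The result is
$$\frac h{4M}\,\mathbb E\sum_{k\le\nu}P_k^2\le\mathcal P+Q+h\le2\Gamma A+Q .$$

Since $\sum_{k\le\nu}1/j_k\le R\log(eT)$, the Cauchy–Schwarz inequality yields
$$(\Gamma A)^2\le\Xi\,(2\Gamma A+Q),\qquad \Xi=\frac{4M\Gamma^2R\log(eT)}h\lesssim\frac{MZ^2s_0^2L^6}p .$$
Thus $\Gamma A\le\max\{Q,3\Xi\}$. With (6) and (8), this proves Theorem 4 for both $p=\epsilon$ and $p=1$.

The tuned bounds follow by substitution. If the tuned $\epsilon$ equals $1/K$, the stated bound is at least of order $T$ and holds trivially.

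**Time and memory.** Each copy stores $U$, one gradient accumulator per arm, and two sparse iterates per arm. Prices take $O(m)$ numbers. Hard thresholding takes linear time by selection. Both costs are therefore $O(RKd+m)$.

**Precision.** Round the accumulators, the vectors before thresholding, and the increments $b_t-\rho$ to multiples of $T^{-3}$. Since $1/p\le T$, this perturbs $\zeta$ by $O(T^{-2})$. As $pn\le2T^2$, the perturbation is absorbed in (4). Inequality (5) changes by $O(Z)$. The vectors $U$ stay on the grid exactly. The index $I_k$ can be drawn from $q_t$ at a uniformly chosen round of the block, so no average needs to be stored.

Finally, halt if an outcome exceeds $C\sqrt L$ in magnitude, which has probability at most $1/T$. A call has $O(\log T)$ steps, and each multiplies $1+\|\theta_a\|_\infty$ by at most $CT\sqrt L$. Because $L\le h\le T$, every stored number fits in $O(L^2)$ bits. ∎

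### A.4 A hide-and-seek lemma

The following is a form of the argument of Shamir (2014). We include the proof for completeness.

**Lemma 2.** *Under $\mathbb P_0$, let $Y_1,\dots,Y_n$ be independent vectors, each with $k$ independent coordinates. Let $V$ be independent side information. Under $\mathbb P_j$, multiply the law of coordinate $j$ of every vector by a density with values in $[1-\gamma,1+\gamma]$, where $\gamma\le1/2$. Let $S_0$ be fixed, and let $S_l\in\{0,1\}^B$ be a randomized function of $(V,S_{l-1},Y_l)$. Then the laws of $(V,S_1,\dots,S_n)$ satisfy*
$$\frac1k\sum_{j=1}^k\operatorname{TV}(\mathbb P_0,\mathbb P_j)\le\gamma\sqrt{nB/k}.$$

*Proof.* Condition on $V,S_1,\dots,S_{l-1}$, which leaves the law of $Y_l$ unchanged. Let $g$ be the density on coordinate $j$. The likelihood ratio of $S_l$ is
$$1+u_j=\mathbb E_0[g(Y_{l,j})\mid S_l].$$
We have $\mathbb E_0u_j=0$ and $|u_j|\le1/2$. Since $-\log(1+u)\le-u+u^2$ in this range, the divergence from the $\mathbb P_0$-law of $S_l$ to its $\mathbb P_j$-law is at most $\mathbb E_0u_j^2$.

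The quantity $|u_j|$ is at most $2\gamma$ times the total variation distance between the posterior and prior of $Y_{l,j}$. Pinsker's inequality then gives $\mathbb E_0u_j^2\le2\gamma^2I_0(Y_{l,j};S_l)$. Because the coordinates are independent,
$$\sum_jI_0(Y_{l,j};S_l)\le I_0(Y_l;S_l)\le B .$$
The chain rule gives $\sum_j\operatorname{KL}(\mathbb P_0\|\mathbb P_j)\le2\gamma^2nB$. Apply Pinsker's and Jensen's inequalities. ∎

### A.5 Proof of Theorem 5

**Instances.** Let the context be $(1,z)$, with $z$ uniform on $\{\pm1\}^{d-1}$. The reward is $1$ and all capacities equal $T$. Consumption is $(\mathbf 1+y)/2$ with $y\in\{\pm1\}^m$. Given $z$, the coordinates of $y$ are independent and uniform, except that $\mathbb E[y_i|z]=2\alpha z_j$ for one hidden pair $(i,j)$.

Outside its intercept column, $W_1$ has a single nonzero entry, equal to $\alpha$. An estimate with error below $\alpha/2$ thus identifies the pair. We may show $y$ to the policy in every round, since it can ignore it.

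The joint law of $(y,z)$ consists of independent uniform signs apart from one correlated pair, so the two vectors play symmetric roles. Exchange their names if necessary so that $y$ has length $m_1=\max\{m,d-1\}$ and $z$ has length $m_2=\min\{m,d-1\}$. For a small constant $c_1$, put
$$N'=\lfloor c_1/(\alpha L)^2\rfloor,\qquad m_3=\min\{m_2,N'\},\qquad n=\lceil T/N'\rceil,\qquad k=m_1m_3 .$$
Taking $c$ small ensures $N'\ge2$, so $k\ge4$. Restrict the hidden pair to $[m_1]\times[m_3]$.

**Simulating a batch.** Divide the rounds into $n$ batches of length $N'$, padding the last one. Let $V$ contain all the vectors $z_t$. For one batch, let $X\in\{\pm1\}^{N'\times m_3}$ contain their first $m_3$ coordinates.

A random sign matrix satisfies $\|X\|_{\rm op}\le C(\sqrt{N'}+\sqrt{m_3}+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). Hence, with probability at least $0.99$, the matrix $A=X/(C_1\sqrt{N'L})$ has norm at most one in every batch. Outside this event the simulation may act arbitrarily.

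Choose $\alpha'$ so that $\mathbb P(\mathcal N(\alpha',1)>0)=1/2+\alpha$. Then $\alpha'\le3\alpha$. Put $\delta=C_1\alpha'\sqrt{N'L}$. Let $Y\in\mathbb R^{m_1\times m_3}$ have independent unit-variance Gaussian entries, all centered except for mean $\delta$ at $(i,j)$. For each row $Y_{l\cdot}$, form
$$g_l=AY_{l\cdot}^\top+(I-AA^\top)^{1/2}\xi_l,$$
with fresh $\xi_l\sim\mathcal N(0,I_{N'})$.

Given $V$, these vectors are independent, with $g_l\sim\mathcal N(\alpha'\mathbf 1\{l=i\}Xe_j,I)$. Their signs have exactly the law of the batch's vectors $y_t$. The policy's state after a batch can therefore be simulated from $V$, its previous state, and one fresh copy of $Y$.

**Applying Lemma 2.** Condition every entry of every $Y$ to lie in $[-C_2\sqrt L,C_2\sqrt L]$. For $C_2$ large and $\delta\le1$, this changes the joint law by at most $0.01$ in total variation. Now choose $c_1$ so that
$$\delta C_2\sqrt L\le3C_1C_2\sqrt{c_1}\le1/5 .$$
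The truncated likelihood ratio of the hidden entry is proportional to $e^{\delta Y_{ij}}$ and has mean one. It thus lies in $[e^{-2/5},e^{2/5}]\subset[1/2,3/2]$.

Under each alternative, the simulation identifies the pair with probability at least $2/3-0.02$. Under $\mathbb P_0$, its average success probability over the $k$ pairs is at most $1/4$. Lemma 2 gives $\frac12\sqrt{nB/k}\ge\frac13$, that is, $B\ge4k/(9n)$. The theorem follows from
$$k\gtrsim\min\{md,(m+d)\alpha^{-2}\}/L^2,\qquad n\lesssim(1+T\alpha^2)L^2 .\qquad∎$$

### A.6 Proof of Theorem 6

**Dependence on $d$.** Take $K=1$, zero consumption, and $x_t$ uniform on $\{\pm1\}^d$. The reward is a sign with mean $\alpha x_{t,j}$, where $j$ is hidden and
$$\alpha=\tfrac18\min\{1,\sqrt{d/(TB)}\}.$$
Then $v^*=\alpha/2$. By symmetry of the contexts, Assumption 2 holds with $\phi=1/2$ and $\kappa=2$.

Let $r_t$ denote the potential reward, and put $Y_t=r_tx_t$ and $V=(r_t)_{t\le T}$. Relative to independent uniform signs, the density of $(r_t,Y_t)$ is $1+\alpha Y_{t,j}$. Lemma 2 bounds the average total variation distance by $1/8$.

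The mean reward in round $t$ is $\alpha\,\mathbb E_jF_{t,j}(S_{t-1})$, where
$$F_{t,j}(S)=\mathbb E_x\big[x_j\,\mathbb P(a_t=1\mid S,x)\big].$$
Bessel's inequality gives $\sum_jF_{t,j}(S)^2\le1/4$. Hence
$$\frac1d\sum_j\mathbb E_jF_{t,j}\le\frac1{2\sqrt d}+\frac18\le\frac38 .$$
For some $j$, the regret is at least $\alpha T/8=\frac1{64}\min\{T,\sqrt{Td/B}\}$.

**Dependence on $m$.** Use the contexts of Section A.5, two arms with reward $1$, and capacities $T/2$. All $2m$ potential consumptions are independent Bernoulli$(1/2)$ variables, except that arm $a$ consumes resource $i$ with mean $1/2+\alpha$. The pair $(a,i)$ is hidden, and
$$\alpha=\tfrac1{16}\min\{1,\sqrt{m/(TB)}\}.$$
Always pulling the other arm shows that $V^{\rm UB}=T$.

Let $n$ be the number of non-null pulls up to the end of play, and let $n_a$ count the pulls of arm $a$. Write $\mathcal R$ for the regret. At most $T/2+1$ units of resource $i$ are consumed, so $\mathbb En/2+\alpha\mathbb En_a\le T/2+1$. Therefore
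$$\mathcal R\ge T-\mathbb En\ge2\alpha\,\mathbb En_a-2 .$$

Continue the policy through round $T$, ignoring capacities. Let $N_a$ count the rounds in which it does not pull arm $3-a$. Then $N_a\le n_a+T-n$, and so
$$(1+2\alpha)\mathcal R\ge2\alpha\,\mathbb EN_a-2 .$$

We always have $N_1+N_2\ge T$. Apply Lemma 2 to the vectors of potential consumptions, with $k=2m$, $\gamma=2\alpha$ and the contexts as side information. It shows that the average of $\mathbb E_{a,i}N_a$ over the hidden pairs is at least $T/2-T/8$. For some pair,
$$\mathcal R\ge\frac{\alpha T}2-2=\frac1{32}\min\{T,\sqrt{Tm/B}\}-2 .\qquad∎$$
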